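\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,enumitem}

\newcommand{\Dset}{\mathcal{D}}
\newcommand{\Fock}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\sbar}{\bar\sigma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Determinantal Side Queries in Time-varying Gaussian Process Optimization: how many refresh every past input?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Determinantal Side Queries}
\institute{}
\maketitle

\begin{abstract}
In time-varying Gaussian Process optimization with an expert, stale observations are replaced by new ones at a few of the $T$ past inputs. These inputs are drawn from a Determinantal Point Process (DPP), and the existing prescription for the squared exponential kernel in dimension $d$ is to draw $\mathcal O(\log^d T)$ of them. We ask how many are needed for the expert's answers to determine the current reward, up to a tolerance $\eps$, at every past input.

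For arbitrary inputs and $d\ge2$, we find this number up to a constant factor, jointly in $T$, the tolerance and the noise of the expert. At fixed tolerance it is $\Theta(\log^{d-1}T)$ for an exact expert and $\Theta((\log T/\log\log\log T)^d)$ for an expert with a small fixed noise. Every exponent between $d-1$ and $d$ occurs at an intermediate precision. The exact case also gives the sharp rank at which volume sampling approximates Gaussian kernel matrices entrywise. The upper bound comes from a determinant inequality for zeros of entire functions, and the lower bound from thin sets built by iterating quadratic maps.

\keywords{Gaussian Processes \and Side queries \and Determinantal Point Processes \and Sparse inference \and Time-varying optimization.}
\end{abstract}

\section{Introduction}

We consider a learner who optimizes a changing reward $f_t:\Dset\to\mathbb R$ and has played the inputs $X_T=(x_1,\dots,x_T)$. Its old observations may say nothing about the current reward. Mauduit, Berthier and Simonetto~\cite{mbs} therefore let it ask an expert for current values, with noise $\mathcal N(0,\sbar^2)$, on a set $Z$ of $Q$ past inputs. Their algorithm SparQ-GP-UCB draws $Z$ from a $Q$-DPP with $Q=\mathcal O(\log^dT)$.

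Regression on the answers $Y_Z$ with a kernel $k$ gives the mean and variance
\begin{align*}
\mu_Z(x)&=k_Z(x)^\top(K_Z+\sbar^2I)^{-1}Y_Z,\\
\sigma_Z^2(x)&=k(x,x)-k_Z(x)^\top(K_Z+\sbar^2I)^{-1}k_Z(x),
\end{align*}
where $K_Z=(k(z,z'))_{z,z'\in Z}$ and $k_Z(x)=(k(z,x))_{z\in Z}$. Any past input may have become the best one, including an input that was played only once. We thus measure the quality of the side queries by the \emph{refresh error}
\begin{equation}
\Err(Z)=\max_{1\le i\le T}\sigma_Z(x_i).
\end{equation}
Our question is: \emph{how large must $Q$ be for a $Q$-DPP to achieve $\Err(Z)\le\eps$, whatever the past inputs?} We work under two assumptions.

\begin{assumption}\label{as:1}
The domain $\Dset\subset\mathbb R^d$ is compact with nonempty interior, $d\ge2$, and $k(x,x')=\exp(-\|x-x'\|^2/2)$.
\end{assumption}

Other length-scales are obtained by rescaling $\Dset$. The letters $c,C$, with or without indices, denote positive constants that depend only on $\Dset$. Those without an index may change from line to line.

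\begin{assumption}\label{as:2}
The tolerance and the noise satisfy $1/T\le\eps\le\eps_0$ and $0\le\sbar\le\eps^2$, where $\eps_0>0$ is a small constant that depends only on $\Dset$.
\end{assumption}

Some relation between $\sbar$ and $\eps$ is needed, because a DPP never queries a location twice. If all inputs coincide, then $\Err(Z)=\sbar/\sqrt{1+\sbar^2}$.

\subsection{Related work}

Determinantal side queries were introduced in~\cite{mbs} and used again, with a windowed schedule, in~\cite{mbs2}. The count $\log^dT$ comes from Burt and coauthors~\cite{burt}, who bound the Kullback--Leibler divergence between the sparse variational posterior and the exact one. That approximation is built from all $T$ observations, while the expert supplies only $Q$. Its multiplicative guarantee on variances does not transfer to $\sigma_Z$, as we explain in Section~\ref{sec:dpp}. We do not rely on the regret analysis of~\cite{mbs}.

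In linear algebra, drawing from a $Q$-DPP is called volume sampling. Its basic guarantee is that the expected trace of the Nystr\"om residual is at most $Q+1$ times the sum of the eigenvalues after the $Q$-th~\cite{drvw,burt}. Belhadji and coauthors~\cite{bbc} prove mean-square interpolation bounds for a continuous version. Uniform error bounds are known for sets of maximal or locally maximal volume~\cite{gt,bnp}, for kernel $D$-optimal designs~\cite{nu} and for greedy selection~\cite{sh}. In dimension one, Karvonen and Suzuki~\cite{ks} give two-sided bounds for interpolation with the squared exponential kernel.

For a DPP on arbitrary inputs and an exact expert, the best count that we can extract from this literature is $\mathcal O((\log T/\log\log T)^d)$. It follows by bounding the largest entry of the residual by its trace. We know of no earlier lower bound for our question, and of no upper bound for a noisy expert.

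Altschuler and Parrilo~\cite{ap} show that the rank of a kernel approximation drops when the inputs lie on an algebraic variety. We assume nothing about the inputs. In our argument, a failure of the DPP itself forces the sample to lie on or near an analytic hypersurface.

Our determinant inequality is a variant of the interpolation determinant method of Bombieri and Pila~\cite{bp}, which Binyamini and Novikov~\cite{bn} developed for complex analytic sets. Proposition~\ref{prop:thin} is a polynomial inequality of the kind studied on analytic curves by Coman and Poletsky~\cite{cp}. The last step of its proof is an instance of Klimek's theorem on extremal functions of polynomial preimages~\cite[Theorem~5.3.1]{klimek}, and we prove that instance directly.

\subsection{Contributions}

\begin{itemize}[label=$\bullet$]
\item We determine the worst-case number of determinantal side queries up to a constant factor, uniformly over the parameters in Assumption~\ref{as:2}.
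\item For an exact expert, this number is of order
\[
\frac{\log(1/\eps)}{(\log\log(1/\eps))^d}\,\log^{d-1}T .
\]
At fixed tolerance, this lowers the known exponent of $\log T$ from $d$ to $d-1$.
\item We show that any fixed noise restores the exponent $d$. The DPP may then fail even when the trace of its Nystr\"om residual is polynomially small in $T$.
\item Below the threshold, we show that no use of the answers can reliably identify an $\eps$-best past input.
\end{itemize}

\section{Problem setting}

\subsection{Determinantal side queries}\label{sec:dpp}

The inputs $X_T\in\Dset^T$ are arbitrary and may repeat. A $Q$-DPP~\cite{kt} draws a set $S$ of $Q$ indices with probability proportional to $\det(k(x_i,x_j))_{i,j\in S}$, and returns $Z=\{x_i:i\in S\}$. These points are distinct. If $X_T$ has fewer than $Q$ distinct points, we let $Z$ consist of all of them.

Let $\mathcal H_k$ be the Reproducing Kernel Hilbert Space of $k$. The posterior covariance is the reproducing kernel for the squared norm $\|f\|_k^2+\sbar^{-2}\sum_{z\in Z}f(z)^2$, see~\cite{srinivas}. Hence
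\begin{equation}\label{eq:var}
\sigma_Z(x)=\max\Big\{f(x):\ \|f\|_k^2+\sbar^{-2}\sum_{z\in Z}f(z)^2\le1\Big\}.
\end{equation}
For $\sbar=0$, the constraint means that $\|f\|_k\le1$ and $f$ vanishes on $Z$. In that case we write $P_Z(x)$ for the maximum. It is the distance from $k(x,\cdot)$ to the span of the $k(z,\cdot)$, and $P_Z\le\sigma_Z$ for every $\sbar$. With the interpolation weights $w_Z(x)=K_Z^{-1}k_Z(x)$, every $f\in\mathcal H_k$ satisfies
\begin{equation}\label{eq:interp}
|f(x)|\le\|w_Z(x)\|\Big(\sum_{z\in Z}f(z)^2\Big)^{1/2}+P_Z(x)\|f\|_k .
\end{equation}

Taking a multiple of $k(x,\cdot)$ in~\eqref{eq:var} gives $\sigma_Z^2(x)\ge\sbar^2/(Q+\sbar^2)$, while $T$ answers at $x$ would leave the variance $\sbar^2/(T+\sbar^2)$. So $Q\ll T$ noisy answers cannot reproduce the variance of a full refresh up to a constant factor. This is why our tolerance is additive.

\subsection{Entire functions}

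Let $\rho=\max\{1,\operatorname{diam}\Dset\}$. The kernel is translation invariant, so we may place the origin at any point of $\Dset$, and then $\|x\|\le\rho$ on $\Dset$. The elements of $\mathcal H_k$ are exactly the functions $f(x)=e^{-\|x\|^2/2}F(x)$, where $F(z)=\sum_\alpha a_\alpha z^\alpha$ is entire, has real coefficients, and
\begin{equation}\label{eq:fock}
\|F\|_\Fock^2:=\sum_\alpha\alpha!\,a_\alpha^2=\pi^{-d}\int_{\mathbb C^d}|F(z)|^2e^{-\|z\|^2}\,\mathrm dz<\infty .
\end{equation}
Moreover, $\|f\|_k=\|F\|_\Fock$, see~\cite{shs}. By Cauchy--Schwarz, $|F(z)|\le\|F\|_\Fock\,e^{\|z\|^2/2}$.

Let $U_R=\{z\in\mathbb C^d:\max_i|z_i|\le R\}$. We use the Hilbert norm given by $\|F\|_R^2=\sum_\alpha|a_\alpha|^2R^{2|\alpha|}$, which satisfies $\|F\|_R\le\sup_{U_R}|F|$ by Parseval's identity. Write $F_{\le n}$ for the Taylor polynomial of total degree $n$. For $\|x\|\le\rho$ and $R\ge2\rho$, Cauchy--Schwarz and the bound $\sum_{|\alpha|=m}x^{2\alpha}\le\|x\|^{2m}$ give
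\begin{equation}\label{eq:taylor}
|F(x)-F_{\le n}(x)|\le2(\rho/R)^{n+1}\|F\|_R .
\end{equation}
For $R\ge1$ and $\|x\|\le\rho$, we also have
\begin{gather}
\|F_{\le n}\|_\Fock\le\sqrt{n!}\,\|F\|_R,\label{eq:polynorm}\\
e^{-\|x\|^2}\sum_{|\alpha|>n}\frac{x^{2\alpha}}{\alpha!}\le\frac{\rho^{2n+2}}{(n+1)!}\le\delta_n:=\Big(\frac{e\rho^2}{n+1}\Big)^{n+1}.\label{eq:tail}
\end{gather}

\section{The number of side queries}

\subsection{Main results}

The answer depends on the three logarithms
\[
L=\log T,\qquad \ell=\log(1/\eps),\qquad s=\min\{L,\ \log(L/\sbar)\},
\]
with $s=L$ if $\sbar=0$. Define
\begin{equation}\label{eq:Qstar}
\Lambda=\frac{L\log L}{\log s},\qquad V=\Big(\frac s\ell\Big)^{1/d}\log\ell,\qquad Q^\star=\Big(\frac{\Lambda}{V+\log L}\Big)^d .
\end{equation}
Assumption~\ref{as:2} gives $\ell\le s\le L\le\Lambda$ and $Q^\star\le L^d$. The constant $\eps_0$ is chosen last, so $\ell$ can be taken larger than any other constant.

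\begin{theorem}[Sufficient number of queries]\label{thm:upper}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. There is a constant $C$ such that, for every $X_T\in\Dset^T$ and every $Q\ge CQ^\star$, a $Q$-DPP satisfies $\Err(Z)\le\eps$ with probability at least $1-1/T$.
\end{theorem}

\begin{theorem}[Necessary number of queries]\label{thm:lower}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. There is a constant $c$ such that, for every integer $1\le Q\le cQ^\star$, there are inputs $X_T\in\Dset^T$ on which a $Q$-DPP satisfies $\Err(Z)\ge\sqrt\eps/2>\eps$ with probability at least $1-T^{-1/2}$.
\end{theorem}

A sampler within total variation $\eta$ of the DPP, such as the Markov chain used in~\cite{mbs,burt}, changes both probabilities by at most $\eta$. Table~\ref{tab} evaluates $Q^\star$ in several regimes. Its first row uses the fact that $V\ge\log L$ when $s=L$.

\begin{table}[ht]
\centering
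\caption{Number of determinantal side queries, up to constant factors. In the last four rows $T\to\infty$, and the factors may depend on the fixed parameters.}\label{tab}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Tolerance & Noise $\sbar$ & Number of queries\\
\midrule
any & $0$ & $\ell\,(\log\ell)^{-d}\log^{d-1}T$\\
fixed & at most $1/T$ & $\log^{d-1}T$\\
fixed & $\exp(-\log^aT)$, $0<a<1$ & $\log^{d-a}T$\\
fixed & fixed in $(0,\eps^2]$ & $(\log T/\log\log\log T)^d$\\
$T^{-a}$, $0<a\le1$ & at most $\eps^2$ & $(\log T/\log\log T)^d$\\
\bottomrule
\end{tabular}
\end{table}

The Nystr\"om residual of the kernel matrix of $X_T$ is positive semidefinite with diagonal $P_Z(x_i)^2$. The first row of the table is therefore also the worst-case rank at which volume sampling reaches entrywise error $\eps^2$.

The same threshold governs the decision that follows the queries. For a current reward $f$, let $r(x)=\max_if(x_i)-f(x)$ be the instantaneous regret against the best past input.

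\begin{corollary}\label{cor}
(a) If $\Err(Z)\le\eps$ and $\|f\|_k\le1$, a maximizer $\hat x$ of $\mu_Z$ over $X_T$ satisfies $\mathbb E[r(\hat x)\mid Z]\le C\eps\sqrt\ell$. For an exact expert, $r(\hat x)\le2\eps$.

(b) On the inputs of Theorem~\ref{thm:lower}, for every rule that selects $\hat x\in X_T$ from the expert's answers, there is $f$ with $\|f\|_k\le1$ such that $r(\hat x)\ge\eps$ with probability at least $1/7$.
\end{corollary}

Keeping earlier observations does not help in (b). All earlier rewards can be taken equal to zero, which respects the unit bound on the drift assumed in~\cite{mbs}.

\subsection{Role of the expert's precision}

We describe the two mechanisms informally. With an exact expert, an input is left unrefreshed only if some function of unit norm exceeds $\eps$ there and vanishes on $Z$. The sample then lies on a hypersurface, which has room for only about $\log^{d-1}T$ points before $K_Z$ becomes too ill-conditioned for the DPP to select them. This explains the exponent $d-1$.

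A second mechanism appears with noise. The DPP can ignore an isolated input whose value is predicted from frequent inputs with weights as large as a small power of $T$. Such weights are harmless for exact answers but amplify noise.

The trace of the residual detects neither mechanism. By~\eqref{eq:tail} and the volume sampling bound, its expectation is at most $1/T$ on all inputs once $Q\ge C(\log T/\log\log T)^d$. At fixed tolerance, the threshold for an exact expert is of smaller order than this, and the threshold for fixed noise is of larger order.

The dependence on $T$ is a cost of determinantal sampling. By~\eqref{eq:var}, $\sigma_Z(x)\le\sbar+\|x-z\|$ for every $z\in Z$. An $\eps/2$-net of the inputs thus has refresh error at most $\eps$, with $\mathcal O(\eps^{-d})$ points.

\section{Proofs of the main theorems}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first reduce the theorem to a deterministic statement. We then prove a determinant inequality and use it to establish that statement.

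For a set $Z$ of distinct points and $x\in\Dset$, define the \emph{exchange ratio}
\[
\Gamma_Z(x)=\sum_{z\in Z}\frac{\det K_{Z-z+x}}{\det K_Z},
\]
where $Z-z+x$ is the list obtained by replacing $z$ with $x$.

\begin{lemma}\label{lem:swap}
We have
\begin{equation}\label{eq:swap}
\Gamma_Z(x)=\sum_{z\in Z}\frac{P_{Z-z}(x)^2}{P_{Z-z}(z)^2}=\|w_Z(x)\|^2+P_Z(x)^2\tr K_Z^{-1}.
\end{equation}
If $X_T$ has at least $Q$ distinct points, a $Q$-DPP satisfies $\max_i\Gamma_Z(x_i)\le T^3$ with probability at least $1-1/T$.
\end{lemma}

\begin{proof}
The identities are standard. The first follows from the Schur complement formula $\det K_{Y+x}=P_Y(x)^2\det K_Y$. For the second, write $k(x,\cdot)=\sum_zw_zk(z,\cdot)+h$, where $w=w_Z(x)$ and $h$ is orthogonal to every $k(z,\cdot)$. This gives $P_{Z-z}(x)^2=w_z^2P_{Z-z}(z)^2+P_Z(x)^2$. It remains to use $P_{Z-z}(z)^{-2}=(K_Z^{-1})_{zz}$.

Each index set of size $Q$ arises by a single exchange from $Q(T-Q)$ others. Hence $\mathbb E\sum_{i\notin S}\Gamma_Z(x_i)\le Q(T-Q)\le T^2$. Markov's inequality concludes, since $\Gamma_Z(x_i)=1$ for $i\in S$. \qed
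\end{proof}

\begin{proposition}[Determinant inequality]\label{prop:det}
Let $Z=\{z_1,\dots,z_Q\}\subset\mathbb R^d$ consist of distinct points of norm at most $\rho$, and let $R\ge2\rho$. Let $F$ be entire, with $F=0$ on $Z$ and $|F|\le1$ on $U_R$. Then, for every integer $n\ge0$ and $N=\binom{n+d}d$,
\[
|F(0)|^N\sqrt{\det K_Z}\le\big(2e^{dR^2/2}(\rho/R)^{n+1}\big)^Q .
\]
\end{proposition}

\begin{proof}
Work in the Hilbert space with norm $\|\cdot\|_R$ and orthonormal basis $e_\alpha=(z/R)^\alpha$. Let $g_1,\dots,g_Q$ be an orthonormal basis of the span of the $k(z_i,\cdot)$ in $\mathcal H_k$, and let $G_1,\dots,G_Q$ be the corresponding entire functions. Since $k(z_i,z_{i'})=\sum_jg_j(z_i)g_j(z_{i'})$,
\[
|\det(G_j(z_i))|\ge|\det(g_j(z_i))|=\sqrt{\det K_Z}.
\]
Form a square matrix of size $N+Q$ by applying functionals to vectors as follows.
\begin{itemize}[label=$\bullet$]
\item The vectors are the $Fe_\alpha$ with $|\alpha|\le n$, of norm at most $1$, and the $G_j$, of norm at most $e^{dR^2/2}$.
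\item The functionals are the coefficients on $e_\beta$ with $|\beta|\le n$, of norm $1$, and the remainders $G\mapsto G(z_i)-G_{\le n}(z_i)$, of norm at most $2(\rho/R)^{n+1}$ by~\eqref{eq:taylor}.
\end{itemize}
By Cauchy--Schwarz for determinants and Hadamard's inequality, the modulus of the determinant is at most the product of all these norms. This product is at most the claimed right-hand side.

Adding combinations of the coefficient rows turns each remainder into evaluation at $z_i$, without changing the determinant. These evaluations vanish on every $Fe_\alpha$, so the matrix becomes block triangular. Its first diagonal block is triangular when monomials are ordered by degree, with $F(0)$ on the diagonal. The determinant is thus $F(0)^N\det(G_j(z_i))$. \qed
\end{proof}

\begin{proposition}\label{prop:deterministic}
Let $Z\subset\Dset$ have $Q\le T$ points. If some $x\in\Dset$ satisfies both $\Gamma_Z(x)\le T^3$ and $\sigma_Z(x)>\eps$, then $Q<CQ^\star$.
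\end{proposition}

\begin{proof}
Place the origin at $x$. Take a maximizer in~\eqref{eq:var}, and divide its entire function by its value at $0$. The result $\Psi$ satisfies $\Psi(0)=1$ and $|\Psi(z)|\le e^{\ell+\|z\|^2/2}$. By Assumption~\ref{as:2},
\[
\Big(\sum_{z\in Z}\Psi(z)^2\Big)^{1/2}\le e^{\rho^2/2}\,\sbar/\eps\le\sbar^{1/3}\le1/3 .
\]

{\bf Step 1: amplification.} Order $Z$ so that $|\Psi(z_j)|$ is nonincreasing. For an integer $\kappa\ge L/s$, set
\[
\Phi_\kappa=\Psi^\kappa\prod_{j\le\min\{\kappa,Q\}}\frac{\Psi-\Psi(z_j)}{1-\Psi(z_j)} .
\]
This function vanishes at $z_j$ for $j\le\kappa$. At the other points of $Z$, each quotient has modulus at most $1$, and
\[
|\Psi|\le\sbar^{1/3}\kappa^{-1/2}\le(\sbar s/L)^{1/3}\le(se^{-s})^{1/3}\le e^{-s/6}.
\]
On $\mathbb C^d$, each of the at most $2\kappa$ factors has modulus at most $2e^{\ell+\|z\|^2/2}$. Therefore
\begin{equation}\label{eq:amp}
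\Phi_\kappa(0)=1,\qquad\max_Z|\Phi_\kappa|\le e^{-\kappa s/6},\qquad|\Phi_\kappa(z)|\le e^{\kappa(4\ell+\|z\|^2)}.
\end{equation}

{\bf Step 2: conditioning of $K_Z$.} Take $\kappa=\lceil24L/s\rceil$ and $R=\rho\sqrt s$. Then $|\Phi_\kappa|\le T^{-4}$ on $Z$ and, since $\ell\le s$, $|\Phi_\kappa|\le e^{CL}$ on $U_R$. Let $p$ be the Taylor polynomial of $\Phi_\kappa$ of degree $\lceil C'L/\log s\rceil$, with $C'$ large. By~\eqref{eq:taylor} and~\eqref{eq:polynorm},
\[
p(0)=1,\qquad\max_Z|p|\le2T^{-4},\qquad\|p\|_\Fock\le e^{C\Lambda}.
\]
By~\eqref{eq:swap}, $\|w_Z(0)\|\le T^{3/2}$. Applying~\eqref{eq:interp} to $e^{-\|\cdot\|^2/2}p$ gives $1\le2T^{-2}+P_Z(0)e^{C\Lambda}$. Using~\eqref{eq:swap} again,
\begin{equation}\label{eq:cond}
\lambda_{\min}(K_Z)\ge\frac1{\tr K_Z^{-1}}\ge\frac{P_Z(0)^2}{T^3}\ge e^{-2C_1\Lambda}.
\end{equation}

{\bf Step 3: first bound on $Q$.} Suppose that $Q>\binom{n+d}d$. Then some unit vector $v\in\mathbb R^Q$ satisfies $\sum_jv_je^{-\|z_j\|^2/2}z_j^\alpha=0$ for all $|\alpha|\le n$. By Cauchy--Schwarz and~\eqref{eq:tail},
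\[
v^\top K_Zv=\sum_{|\alpha|>n}\frac1{\alpha!}\Big(\sum_jv_je^{-\|z_j\|^2/2}z_j^\alpha\Big)^2\le T\delta_n .
\]
For $n=\lceil(4C_1+4)\Lambda/\log L\rceil$, we have $n\ge e\rho^2\sqrt L$, so $\delta_n\le L^{-n/2}\le e^{-(2C_1+2)\Lambda}$. This contradicts~\eqref{eq:cond}. Hence $Q\le C(\Lambda/\log L)^d$.

{\bf Step 4: second bound on $Q$.} Now take $\kappa=\lceil6(C_1+1)\Lambda/s\rceil$ and $R=\rho\sqrt\ell$. Let $u$ be the entire function of least norm $\|\cdot\|_\Fock$ that agrees with $\Phi_\kappa$ on $Z$. Its squared norm is $y^\top K_Z^{-1}y$, where $y_j=e^{-\|z_j\|^2/2}\Phi_\kappa(z_j)$. By~\eqref{eq:amp} and~\eqref{eq:cond},
\[
\|u\|_\Fock\le e^{C_1\Lambda}\sqrt T\,e^{-(C_1+1)\Lambda}\le1/2 .
\]
So $\Phi_\kappa-u$ vanishes on $Z$, is at least $1/2$ at the origin, and has modulus at most $e^{C\kappa\ell}$ on $U_R$. Dividing by this last bound gives a function $F$ as in Proposition~\ref{prop:det}, with $|F(0)|\ge e^{-C\Lambda\ell/s}$. Also, $\sqrt{\det K_Z}\ge e^{-C_1\Lambda Q}$ by~\eqref{eq:cond}. Taking logarithms in Proposition~\ref{prop:det} yields
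\[
Q\Big(\frac{n+1}2\log\ell-\log2-\frac{d\rho^2\ell}2-C_1\Lambda\Big)\le C\binom{n+d}d\frac{\Lambda\ell}s .
\]
For $n=\lceil C'\Lambda/\log\ell\rceil$ with $C'$ large, the bracket is at least $\Lambda$. Hence
\[
Q\le C\Big(\frac\Lambda{\log\ell}\Big)^d\frac\ell s=C\Big(\frac\Lambda V\Big)^d .
\]
The smaller of the bounds in Steps 3 and 4 is at most a constant times $Q^\star$. \qed
\end{proof}

If $X_T$ has fewer than $Q$ distinct points, then $\Err(Z)\le\sbar\le\eps$ by~\eqref{eq:var}. Otherwise, Lemma~\ref{lem:swap} and Proposition~\ref{prop:deterministic} prove Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Place the origin so that $[-b,b]^d\subset\Dset$ for some $0<b\le1$, and set $s'=(d+3)s$. The origin will be the unrefreshed input. The other inputs come from two sets, constructed in Appendices~\ref{app:thin} and~\ref{app:arc}. The first has room for many well-conditioned points.

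\begin{proposition}\label{prop:thin}
There are a nonempty compact set $E_1\subset[-b,b]^d$ and a real polynomial $\Psi_1$ with
\[
\Psi_1(0)=1,\qquad\max_{E_1}|\Psi_1|\le e^{-s'},\qquad|\Psi_1(z)|\le e^{\ell/4+\|z\|^2/8}\quad(z\in\mathbb C^d),
\]
such that every real polynomial $p$ of degree at most $n$ satisfies
\begin{equation}\label{eq:remez}
\sup_{U_1}|p|\le e^{C_2nV}\max_{E_1}|p| .
\end{equation}
\end{proposition}

The second set predicts the value at the origin with very small error, using weights of size $T^{1/10}$.

\begin{proposition}\label{prop:arc}
There are a compact arc $E_2\subset[-b,b]^d$ and a real polynomial $\Psi_2$ with
\[
\Psi_2(0)=1,\qquad\max_{E_2}|\Psi_2|\le e^{-s'},\qquad|\Psi_2(z)|\le(4/b)\,e^{\|z\|^2/8}\quad(z\in\mathbb C^d),
\]
such that every $f\in\mathcal H_k$ satisfies
\begin{equation}\label{eq:extrap}
|f(0)|\le T^{1/10}\Big(\max_{E_2}|f|+e^{-c_1\Lambda}\|f\|_k\Big).
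\end{equation}
\end{proposition}

Let $E=E_1\cup E_2$, and let $Z_0$ maximize $\det K_Z$ over the $Q$-point subsets of $E$.

\smallskip
{\bf Step 1: the exchange ratio at the origin is small.} Fix $z\in Z_0$ and let $Y=Z_0-z$. Maximality gives $P_Y(z)=\max_EP_Y$.

Set $n=\lfloor c_2\Lambda/(V+\log L)\rfloor$, where $c_2\le1$ is a small constant. Then $n\le L$, and we can choose $c_2$ so that $\sqrt{n!}\,e^{C_2nV}\le e^{c_1\Lambda/2}$. Take $c=c_2^d/d!$ in the theorem, so that
\[
|Y|<Q\le\frac{(n+1)^d}{d!}\le\binom{n+d}d .
\]
Some nonzero real polynomial $p$ of degree at most $n$ therefore vanishes on $Y$. By~\eqref{eq:remez}, we can normalize it so that $\max_{E_1}|p|=1$. Then~\eqref{eq:polynorm} and~\eqref{eq:remez} give $\|p\|_\Fock\le e^{c_1\Lambda/2}$, and~\eqref{eq:var} gives
\[
P_Y(z)\ge\max_{E_1}P_Y\ge e^{-\rho^2/2-c_1\Lambda/2}\ge e^{-c_1\Lambda}.
\]
Applying~\eqref{eq:extrap} to the functions of unit norm that vanish on $Y$, we obtain $P_Y(0)\le2T^{1/10}P_Y(z)$. Since $Q\le L^d$, identity~\eqref{eq:swap} yields
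\begin{equation}\label{eq:smallswap}
\Gamma_{Z_0}(0)\le4QT^{1/5}\le T^{1/4}.
\end{equation}

{\bf Step 2: the set $Z_0$ does not refresh the origin.} Let $f=e^{-\|\cdot\|^2/2}\Psi_1\Psi_2$. The two propositions and the integral in~\eqref{eq:fock} give
\[
f(0)=1,\qquad\|f\|_k\le2^{d/2}(4/b)\,e^{\ell/4}\le e^{\ell/2},\qquad\max_E|f|\le e^{\ell-s'}\le e^{-(d+2)s}.
\]
In particular, $0\notin E$.

If $s<L$, then $e^{-s}=\sbar/L$, so $\sbar^{-2}\sum_{z\in Z_0}f(z)^2\le1$. By~\eqref{eq:var}, $\sigma_{Z_0}(0)\ge(e^\ell+1)^{-1/2}$.

If $s=L$, then $|f|\le T^{-4}$ on $Z_0$, and $\|w_{Z_0}(0)\|\le T^{1/8}$ by~\eqref{eq:swap} and~\eqref{eq:smallswap}. Inequality~\eqref{eq:interp} gives $1\le1/2+P_{Z_0}(0)e^{\ell/2}$.

In both cases, $\sigma_{Z_0}(0)\ge\sqrt\eps/2$.

\smallskip
{\bf Step 3: the inputs.} Let $X_T$ consist of the origin, once, and of $m_z\ge\lfloor(T-1)/Q\rfloor\ge T^{3/4}$ copies of each $z\in Z_0$. The DPP returns either $Z_0$ or a set in which the origin replaces one point of $Z_0$. The odds of the second outcome are
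\[
\frac{\Pr(Z\ne Z_0)}{\Pr(Z=Z_0)}=\sum_{z\in Z_0}\frac1{m_z}\,\frac{\det K_{Z_0-z+0}}{\det K_{Z_0}}\le\frac{\Gamma_{Z_0}(0)}{T^{3/4}}\le T^{-1/2}.
\]
Together with Step 2, this proves Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Corollary~\ref{cor}}

(a) For $h\in\mathcal H_k$, consider the problem of minimizing
\[
\Big\|h-\sum_{z\in Z}v_zk(z,\cdot)\Big\|_k^2+\sbar^2\|v\|^2
\]
over $v$. The minimizer is linear in $h$. For $h=k(x,\cdot)$, it is the weight vector of $\mu_Z(x)$ and the minimum is $\sigma_Z^2(x)$. On $X_T$, the error $\mu_Z-f$ is thus the sum of a bias of modulus at most $\eps$ and a centered Gaussian process $\xi$ with standard deviation at most $\eps$. If $\sbar=0$, then $\xi=0$.

Taking $h=k(x,\cdot)-k(x',\cdot)$ and comparing with $v=0$ shows that $\xi(x)-\xi(x')$ has standard deviation at most $\|h\|_k\le\|x-x'\|$. In the metric of $\xi$, the set $X_T$ therefore has diameter at most $2\eps$ and covering numbers at most $(C/u)^d$ at scale $u\le2\eps$. Dudley's entropy bound~\cite{dudley} gives
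\[
\mathbb E\max_{X_T}|\xi|\le\eps+C\int_0^{2\eps}\sqrt{d\log(C/u)}\,\mathrm du\le C\eps\sqrt\ell .
\]
We conclude with $r(\hat x)\le2\max_{X_T}|\mu_Z-f|$.

(b) Let $f$ attain the maximum in~\eqref{eq:var} for $Z_0$ and $x=0$, and let the reward be $f$ or $-f$ with equal probability. We have $f(0)\ge\sqrt\eps/2$ and $\sum_{z\in Z_0}f(z)^2\le\sbar^2$. Choosing a point of $Z_0$ under $f$, or the origin under $-f$, costs at least $\sqrt\eps/2-\sbar\ge\eps$.

On the event $Z=Z_0$, the two laws of the answers are Gaussian with covariance $\sbar^2I$ and means at distance at most $2\sbar$. They coincide if $\sbar=0$. Every test between them has average error at least $\Pr(\mathcal N(0,1)>1)>0.158$. Finally, $0.158\,(1-T^{-1/2})\ge1/7$. \qed

\section{Conclusion}

We have determined, up to a constant factor, how many determinantal side queries refresh every past input under the squared exponential kernel. At fixed tolerance, the exponent of $\log T$ ranges from $d-1$ to $d$ according to the precision of the expert. The upper bound holds for all inputs, and so for the trajectory of any algorithm. The lower bound uses specially constructed inputs, and we do not know whether an upper-confidence bound algorithm can produce them.

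\begin{thebibliography}{99}

\bibitem{ap} Altschuler, J.M., Parrilo, P.A.: Kernel approximation on algebraic varieties. arXiv:2106.02755 (2021)

\bibitem{bbc} Belhadji, A., Bardenet, R., Chainais, P.: Kernel interpolation with continuous volume sampling. In: ICML (2020)

\bibitem{bn} Binyamini, G., Novikov, D.: The Pila--Wilkie theorem for subanalytic families: a complex analytic approach. Compos. Math. \textbf{153} (2017)

\bibitem{bp} Bombieri, E., Pila, J.: The number of integral points on arcs and ovals. Duke Math. J. \textbf{59} (1989)

\bibitem{bnp} Bucci, A., Nakatsukasa, Y., Park, T.: Numerical stability of the Nystr\"om method. arXiv:2511.15583 (2025)

\bibitem{burt} Burt, D.R., Rasmussen, C.E., van der Wilk, M.: Convergence of sparse variational inference in Gaussian processes regression. J. Mach. Learn. Res. \textbf{21} (2020)

\bibitem{cp} Coman, D., Poletsky, E.A.: Transcendence measures and algebraic growth of entire functions. Invent. Math. \textbf{170} (2007)

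\bibitem{drvw} Deshpande, A., Rademacher, L., Vempala, S., Wang, G.: Matrix approximation and projective clustering via volume sampling. Theory Comput. \textbf{2} (2006)

\bibitem{dudley} Dudley, R.M.: The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J. Funct. Anal. \textbf{1} (1967)

\bibitem{gt} Goreinov, S.A., Tyrtyshnikov, E.E.: The maximal-volume concept in approximation by low-rank matrices. Contemp. Math. \textbf{280} (2001)

\bibitem{ks} Karvonen, T., Suzuki, Y.: Approximation in Hilbert spaces of the Gaussian and related analytic kernels. arXiv:2209.12473 (2022)

\bibitem{klimek} Klimek, M.: Pluripotential Theory. Oxford University Press (1991)

\bibitem{kt} Kulesza, A., Taskar, B.: Determinantal point processes for machine learning. Found. Trends Mach. Learn. \textbf{5} (2012)

\bibitem{mbs} Mauduit, E., Berthier, E., Simonetto, A.: Time-varying Gaussian process bandit optimization with experts: no-regret in logarithmically-many side queries. arXiv:2510.21274 (2025)

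\bibitem{mbs2} Mauduit, E., Berthier, E., Simonetto, A.: No-regret Gaussian process optimization of time-varying functions. arXiv:2512.00517 (2025)

\bibitem{nu} Neumayer, S., Ullrich, T.: A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling. arXiv:2609.15556 (2026)

\bibitem{sh} Santin, G., Haasdonk, B.: Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation. Dolomites Res. Notes Approx. \textbf{10} (2017)

\bibitem{srinivas} Srinivas, N., Krause, A., Kakade, S.M., Seeger, M.W.: Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. IEEE Trans. Inf. Theory \textbf{58} (2012)

\bibitem{shs} Steinwart, I., Hush, D., Scovel, C.: An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inf. Theory \textbf{52} (2006)

\end{thebibliography}

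\appendix

\section{Proof of Proposition~\ref{prop:thin}}\label{app:thin}

The set $E_1$ is the preimage of a cube under a composition of quadratic maps. In the second stage of the composition, the degree doubles every $d$ steps, while the logarithm of the scale doubles every $d-1$ steps. The ratio of these two rates produces the exponent $1/d$ in $V$.

Write $|p|_\infty=\sup_{U_1}|p|$. If $\deg p\le n$ and $n\ge1$, the maximum principle and the inequality $t^n\le(4n)^{n/2}e^{t^2/8}$, valid for $t\ge0$, give
\begin{equation}\label{eq:growth}
|p(z)|\le|p|_\infty\max\{1,\|z\|\}^n\le|p|_\infty\,(4n)^{n/2}e^{\|z\|^2/8}.
\end{equation}

\subsection{The construction}

For an integer $I\ge1$, set
\[
r=2^I,\qquad W=2(4+5/b)^{2r},\qquad A=C_3\,r\log r,\qquad n_j=4r2^{j/d}.
\]
Choose $C_3\ge2$ so large that, for all $r\ge2$ and $j\ge1$,
\begin{equation}\label{eq:C3}
W(8r)^r\le e^A,\qquad13W^2(4n_j)^{n_j/2}\exp(-Aj2^{j/d})\le2^{-j}.
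\end{equation}
This is possible because $\log W\le Cr$ and $n_j\log(4n_j)\le Cj2^{j/d}\,r\log r$. Take the largest $I$ for which $A\le\ell/4$. Doubling $r$ multiplies $A$ by at most $4$, so $A>\ell/16$ and $r\ge c\ell/\log\ell$.

Set $t_j=0$ for $j\le0$, and $t_j=2t_{j-d+1}+j2^{j/d}$ for $j\ge1$. This sequence is nondecreasing by induction. For $j\ge1$, the number $t_j2^{-j/(d-1)}$ is the sum of $i2^{-i/(d(d-1))}$ over the indices $1\le i\le j$ congruent to $j$ modulo $d-1$. The first term is at least $1/2$ and the series converges, so
\begin{equation}\label{eq:tj}
\tfrac12\,2^{j/(d-1)}\le t_j\le C\,2^{j/(d-1)}\qquad(j\ge1).
\end{equation}
Let $\theta_j=e^{-At_j}$ and $\eta_j=\theta_j/\theta_{j-1}\in(0,1]$. Since $A<2s'$, there is an integer $J\ge1$ with $2s'\le A2^{J/(d-1)}\le4s'$. For this $J$,
\begin{equation}\label{eq:J}
e^{-Cs}\le\theta_J\le e^{-s'},\qquad\nu:=r2^{J/d}\ge c\,\frac\ell{\log\ell}\Big(\frac s\ell\Big)^{(d-1)/d}=\frac{cs}V .
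\end{equation}

Define polynomials in $x$ by $q_{i-dI}=5x_i/b$ for $1\le i\le d$, and then by
\begin{equation}\label{eq:rec}
q_{j+d}=\begin{cases}12-q_j^2,&1-dI\le j\le0,\\[2pt](q_{j+d-1}+12-q_j^2)/\eta_j,&1\le j\le J.\end{cases}
\end{equation}
Let $\Pi=(q_{J+1},\dots,q_{J+d}):\mathbb C^d\to\mathbb C^d$ and $E_1=\Pi^{-1}([-5,5]^d)$.

After the initial scaling, $\Pi$ is the composition of the $dI+J$ steps
\[
(q_j,\dots,q_{j+d-1})\mapsto(q_{j+1},\dots,q_{j+d}).
\]
Since $d\ge2$, inverting a step amounts to choosing a square root in
\begin{equation}\label{eq:back}
q_j^2=12-q_{j+d}\qquad\text{or}\qquad q_j^2=12+q_{j+d-1}-\eta_jq_{j+d}.
\end{equation}
If $q_{j+1},\dots,q_{j+d}\in[-5,5]$, the right-hand side lies in $[2,22]$, so both roots lie in $[-5,5]$. Thus $E_1$ is a nonempty compact subset of the real cube $[-b,b]^d$.

\subsection{The polynomial $\Psi_1$}

Set $F_j=\theta_jq_{j+d}$ for $1\le j\le J$. By~\eqref{eq:rec},
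\[
F_1=q_d+12-q_1^2,\qquad F_{j+1}-F_j=\theta_j(12-q_{j+1}^2).
\]
The polynomials $q_1,\dots,q_d$ have degree $r$, and induction gives $\deg q_j\le r2^{j/d}$ for $j\ge1$. Hence $\deg F_1\le2r$ and $\deg(F_{j+1}-F_j)\le n_j$.

Iterating $4+|12-t^2|\le(4+|t|)^2$ shows that $|q_i|_\infty\le(4+5/b)^r$ for $1\le i\le d$. So $|F_1|_\infty\le W-1$. We claim that $|F_j|_\infty\le W$ for all $j\le J$. If this holds up to some $j<J$, then $|q_{j+1}|_\infty\le W/\theta_{j-d+1}$. By~\eqref{eq:C3},
\begin{equation}\label{eq:incr}
|F_{j+1}-F_j|_\infty\le\frac{13W^2\theta_j}{\theta_{j-d+1}^2}=13W^2\exp(-Aj2^{j/d})\le2^{-j}(4n_j)^{-n_j/2}.
\end{equation}
These increments sum to less than $1$, which proves the claim. In particular, every coordinate of $\Pi$ has modulus at most $W/\theta_J$ on $U_1$.

Combining~\eqref{eq:growth}, \eqref{eq:C3} and~\eqref{eq:incr}, we obtain
\[
|F_J(z)|\le\big((W-1)(8r)^r+1\big)e^{\|z\|^2/8}\le e^{\ell/4+\|z\|^2/8}.
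\]
At the origin, $q_1,\dots,q_d$ share a value $y$, the $I$-th iterate of $0$ under $t\mapsto12-t^2$. It satisfies $|y|\ge12$, so $|F_J(0)|\ge|y+12-y^2|-1\ge119$. On $E_1$, we have $|F_J|\le5\theta_J\le5e^{-s'}$. Therefore $\Psi_1=F_J/F_J(0)$ has the three required properties.

\subsection{The polynomial inequality}

Let $\deg p\le n$ and $M=\max_{E_1}|p|$. For $m\ge1$ and $y\in\mathbb C^d$, define
\[
S_m(y)=\sum_{x:\,\Pi(x)=y}p(x)^m,
\]
where the sum runs with multiplicity over the $2^{dI+J}$ choices of signs in~\eqref{eq:back}.

We first show that $S_m$ is a polynomial of degree at most $2mn/\nu$. Regard each $q_j$ as a variable of weight $2^{j/d}$. The initial variables have weight at most $2/r$, so $p^m$ has weighted degree at most $2mn/r$. Summing a polynomial in $q_j,\dots,q_{j+d-1}$ over the two signs of $q_j$ leaves only even powers of $q_j$. Substituting~\eqref{eq:back} then gives a polynomial in $q_{j+1},\dots,q_{j+d}$. Its weighted degree is no larger, because $q_{j+d}$ has the weight of $q_j^2$ and $q_{j+d-1}$ has smaller weight. The final variables have weight at least $2^{J/d}$, which gives the stated degree.

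On $[-5,5]^d$, we have $|S_m|\le2^{dI+J}M^m$. By Bernstein's inequality, a polynomial of one variable and degree $a$ that is bounded by $1$ on $[-5,5]$ has modulus at most $(1+|y|)^a$ at $y\in\mathbb C$. We apply this in each variable in turn. For $z\in U_1$, it gives
\[
|S_m(\Pi(z))|\le2^{dI+J}M^m(1+W/\theta_J)^{2dmn/\nu}.
\]
For finitely many complex numbers $a_i$, one has $\limsup_m|\sum_ia_i^m|^{1/m}=\max_i|a_i|$, since the poles of $\sum_i(1-a_i\zeta)^{-1}$ cannot cancel. As $z$ is a preimage of $\Pi(z)$, it follows that
\[
|p(z)|\le M\,(1+W/\theta_J)^{2dn/\nu}.
\]
Finally, $\log(1+W/\theta_J)\le Cs$ and $s/\nu\le CV$, by~\eqref{eq:C3} and~\eqref{eq:J}. This proves~\eqref{eq:remez}. \qed

\section{Proof of Proposition~\ref{prop:arc}}\label{app:arc}

The set $E_2$ is an arc of a long parabola, which leaves the cube and returns to pass through the origin. Let $m=\lceil s'\rceil$ and $\omega=16\sqrt m/b\ge16$, and set
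\[
\gamma(t)=\big(b\omega t(1-t),\ b(1-t),\ 0,\dots,0\big),\qquad E_2=\gamma([0,1/\omega]).
\]
Then $E_2\subset[-b,b]^d$ and $\gamma(1)=0$.

\subsection{The polynomial $\Psi_2$}

The function $g(v)=(1-\sqrt{1-4v})/2=\sum_{i\ge1}g_iv^i$ has Catalan numbers as coefficients, so $0\le g_i\le4^i$. It satisfies $g(t(1-t))=t$ for $0\le t\le1/2$. Define
\[
\Psi_2(x)=1-\frac{x_2}b-\sum_{i=1}^mg_i\Big(\frac{x_1}{b\omega}\Big)^i .
\]
Then $\Psi_2(0)=1$. On $E_2$, put $v=t(1-t)\in[0,1/16]$. We get
\[
|\Psi_2(\gamma(t))|=\sum_{i>m}g_iv^i\le4^{-m}\le e^{-s'} .
\]
By~\eqref{eq:growth}, $|z_2|\le2e^{\|z\|^2/8}$ and $|z_1|^i\le(2\sqrt m)^ie^{\|z\|^2/8}$ for $1\le i\le m$. Since $b\omega=16\sqrt m$,
\[
|\Psi_2(z)|\le\Big(1+\frac2b+\sum_{i\ge1}2^{-i}\Big)e^{\|z\|^2/8}\le\frac4b\,e^{\|z\|^2/8}.
\]

\subsection{Extrapolation to the origin}

For an integer $n\ge1$, take the nodes $\tau_i=i/(2n\omega)$ with $0\le i\le2n$. Let $l_i$ be the value at $t=1$ of the $i$-th Lagrange polynomial for these nodes. Then
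\[
\sum_i|l_i|\le\sum_i\frac{(2n\omega)^{2n}}{i!\,(2n-i)!}=\frac{(4n\omega)^{2n}}{(2n)!}\le(2e\omega)^{2n}.
\]
Let $F$ be the entire function of $f\in\mathcal H_k$. The polynomial $F_{\le n}\circ\gamma$ has degree at most $2n$, so
\[
f(0)=F_{\le n}(\gamma(1))=\sum_il_i\,F_{\le n}(\gamma(\tau_i)).
\]
For $x\in E_2$, Cauchy--Schwarz and~\eqref{eq:tail} give $|F_{\le n}(x)|\le e^{\rho^2/2}(|f(x)|+\sqrt{\delta_n}\,\|f\|_k)$. Hence
\[
|f(0)|\le e^{\rho^2/2}(2e\omega)^{2n}\Big(\max_{E_2}|f|+\sqrt{\delta_n}\,\|f\|_k\Big).
\]
Since $\log(2e\omega)\le C\log s$, the prefactor is at most $T^{1/10}$ for $n=\lfloor c_3L/\log s\rfloor$ with $c_3$ small. For this choice, $n+1\ge c_3L/\log L\ge e\rho^2\sqrt L$, so
\[
\sqrt{\delta_n}\le L^{-(n+1)/4}\le e^{-c_3\Lambda/4}.
\]
This proves~\eqref{eq:extrap} with $c_1=c_3/4$. \qed

\end{document}
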